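# Iterated Refinement of Empty McCormick Objects: Nearest Feasible Points and Asymptotically Exact Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Constraint-based refinement can push a convex relaxation above its concave partner. Ye and Scott call the result an *empty McCormick object*, use it to signal infeasibility, and show how to keep computing with it. This paper asks what the two crossed values measure. We study repeated refinement by linear inequalities, such as those underlying McCormick relaxations, acting on the decision variables as well as the dependent ones. Call a point *admissible* if its object never becomes empty, and suppose that such a point exists. We prove that, in the limit, the crossed relaxations of the decision variables enclose the nearest admissible point. Consequently, minimizing the refined objective relaxation over the whole box gives the same limiting bound as minimizing it over the points with nonempty objects. No penalty parameter or constraint qualification is needed. For a feasible totally unimodular system in the decision variables alone, a number of sweeps equal to the rank suffices, and this is sharp. For smooth factorable programs satisfying an error bound, $O(\log(1/w))$ sweeps give second-order accuracy on boxes of width $w$ containing a global minimizer, and this many can be necessary. If only the dependent variables are refined, the error can remain first order after any number of sweeps.

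**Keywords** McCormick relaxations · Constraint-based refinement · Exact penalties · Convergence order

## 1 Introduction

McCormick's technique [10] relaxes a factorable function by passing four numbers through each elementary operation: two bounds, and the values of a convex and a concave relaxation. Its generalized form [13] accepts relaxations as inputs and can therefore be iterated. This has led to relaxations of implicit functions [14] and to procedures that tighten relaxations using problem constraints [15]. Tightening can make the two relaxations cross at infeasible points, and in [15] the result is then replaced by NaN. Ye and Scott [16] instead keep the crossed values as an *empty McCormick object*. They extend McCormick's rules so that later relaxations remain finite and convex or concave on their whole domain.

To formulate our question, consider a reduced-space problem with decision variables $p$ in a box $P$ and dependent variables $x(p)$. After $k$ sweeps of refinement, let $\varphi_k$ be the convex relaxation of the objective, and let $F_k$ be the set of $p$ at which no object is empty. Two lower bounds are available:

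$$\beta_k=\min_{p\in P}\varphi_k(p),\qquad \gamma_k=\min_{p\in F_k}\varphi_k(p). \tag{1}$$

The second discards points with empty objects, as the NaN convention does. The first has only box constraints and relies on the extension in [16]. It depends on the numerical values inside empty objects, whose role in [16] is to preserve convexity. In the example of [16, §5.1], minimizing over the whole box improves on the usual constrained relaxation, but no general comparison is given. What do the values in an empty object measure, and are they large enough to enforce the constraints?

To our knowledge, earlier work does not address this. The fixed points and slow convergence of interval bound propagation have been analyzed [3, 4], but there an empty interval is a final outcome. Reverse McCormick propagation [15] refines the decision variables but discards crossed values. Classical exact penalties [5] remove constraints using weights that exceed the Lagrange multipliers, which must exist and be estimated. The convergence-order results of Kannan and Barton [8] treat schemes that retain relaxed constraints or optimize over multipliers.

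In this paper, we show that the answer depends on whether refinement acts on $p$ itself. If it does not, $\beta_k$ can have a first-order error for every $k$. If it does, the object for $p$ satisfies $p^{\rm cc}\le p\le p^{\rm cv}$, and further refinement *enlarges* the reversed box $[p^{\rm cc},p^{\rm cv}]$. For refinement by linear inequalities, we prove that the limit of this box contains the nearest point of $F_\infty=\bigcap_kF_k$, and that

$$\lim_{k\to\infty}\beta_k=\lim_{k\to\infty}\gamma_k\qquad\text{whenever }F_\infty\ne\emptyset .$$

Empty objects thus generate a penalty that is asymptotically exact in optimal value.

Several tools in the proofs have precedents. Arithmetic on reversed intervals is due to Kaucher [9], and signed copies of variables appear in [6]. The backward argument in Lemma 2 resembles conflict analysis [1]. Our derivation of a geometric rate from an error bound follows the pattern of the relaxation method [2, 7].

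Section 2 defines the iteration. Section 3 proves the enclosure and exactness theorems, with a geometric rate under an error bound. Section 4 proves finite exactness for feasible systems in $p$ alone with coefficients in $\{0,\pm1\}$. Section 5 treats convergence order in branch-and-bound, and §6 concludes.

## 2 Iterated Relaxation Refinement

Let $v=(p,x)\in\mathbb R^N$, where $p\in\mathbb R^n$, and fix a nonempty compact box $V=P\times X$. The case $N=n$, with no dependent variables, is allowed. Vector inequalities are componentwise, and $\|\cdot\|$ and $\operatorname{dist}$ refer to the 1-norm. The smallest box containing $p$ and $q$ is denoted by $\langle p,q\rangle$.

**Assumption 1** We are given a possibly infinite family $\mathcal R$ of inequalities $a^{\rm T}v\le b$ with $a\ne0$, called *rows*. The pairs $(a,b)$ form a bounded set, and the nonzero entries of the vectors $a$ are bounded away from zero.

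Every finite family of nonzero rows qualifies, and an equality counts as two rows. Let $C$ be the set of points in $V$ satisfying all rows.

**Definition 1** A McCormick object $(v^{\rm L},v^{\rm U},v^{\rm cv},v^{\rm cc})$ with interval part $V$ is represented by $\xi\in\mathbb R^{2N}$, indexed by $\pm1,\dots,\pm N$, where

$$\xi_i=v_i^{\rm cv},\qquad \xi_{-i}=-v_i^{\rm cc}.$$

Its *emptiness* is $e(\xi)=\max\{0,\max_i(\xi_i+\xi_{-i})\}$. A point $v$ is regarded as an element of $\mathbb R^{2N}$ by setting $v_{-i}=-v_i$.

Each $\xi_l$ is thus a lower estimate of $v_l$, and increasing $\xi$ tightens the object. The objects generated below satisfy $v^{\rm cv}\ge v^{\rm L}$ and $v^{\rm cc}\le v^{\rm U}$. They are therefore empty in the sense of [16] exactly when $e(\xi)>0$. With signed indices, each row takes the form

$$\sum_{l\in J}c_lv_l\le b,\qquad c_l>0, \tag{2}$$

where $J$ contains at most one of $i$ and $-i$ for each $i$.

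**Definition 2** The *sweep* $T:\mathbb R^{2N}\to\mathbb R^{2N}$ is given by

$$(T\xi)_{-l}=\max\Bigg\{\xi_{-l},\ \sup_{\text{rows with }l\in J}\frac1{c_l}\Big(\sum_{m\in J\setminus\{l\}}c_m\xi_m-b\Big)\Bigg\}, \tag{3}$$

with $\sup\emptyset=-\infty$.

A sweep solves every row for each of its variables and intersects the results with the current object. It is a simultaneous version, for inequalities, of Algorithm 1 in [16].

**Lemma 1** *The sweep has the following properties.*

1. *Its components are finite, convex, nondecreasing and Lipschitz, and $T\xi\ge\xi$.*
2. *If $v\in C$, then $Tv=v$.*
3. *If $e(T\xi)=0$, then $\sum_{l\in J}c_l\xi_l\le b$ for every row.*

*Proof* By Assumption 1, each component is a supremum of affine functions with uniformly bounded data and nonnegative gradients. This and the first entry of the maximum give Part 1. Part 2 follows by rearranging (2). For Part 3, any $l\in J$ satisfies

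$$0\ge c_l\big[(T\xi)_l+(T\xi)_{-l}\big]\ge\sum_{m\in J}c_m\xi_m-b.\qquad\square$$

**Definition 3** For a box $Z\subset P$, let $\xi[Z]$ be the object with $[v^{\rm cv},v^{\rm cc}]=Z\times X$. For $p\in P$, define

$$\xi^k(p)=T^k\xi[\{p\}],\qquad e_k(p)=e(\xi^k(p)),\qquad F_k=\{p\in P:e_k(p)=0\}.$$

Points of $F_\infty=\bigcap_kF_k$ are called *admissible*.

By Lemma 1, the sets $F_k$ are compact, convex and decreasing. If $v=(p,x)\in C$, then $\xi^k(p)\le v$ for all $k$, so $p$ is admissible. If $N=n$, then $F_k=C$ for every $k\ge1$.

Let $f$ be an objective on $V$. Fix a convex, nondecreasing function $\varphi:\mathbb R^{2N}\to\mathbb R$ with $\varphi(v)\le f(v)$ on $V$. The convex component of any relaxation function for $f$ in the sense of [16], with interval part $V$, has these properties. If $f(v)=v_N$, one may take $\varphi(\xi)=\xi_N$. Set $\varphi_k(p)=\varphi(\xi^k(p))$ and define $\beta_k$ and $\gamma_k$ by (1), with $\min\emptyset=+\infty$. Then $\varphi_k$ is convex and Lipschitz on $P$, both sequences are nondecreasing, and

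$$\beta_k\le\gamma_k\le\inf_Cf.$$

**Remark 1** For a factorable program, let $x$ be the vector of factors, with the objective last. As rows, take the constraints written linearly in the factors, the equation of each sum, and the four McCormick inequalities of each product. For each univariate factor, take supporting lines of its estimators, including the horizontal lines through their extreme values. Nearly horizontal lines may have to be omitted to satisfy Assumption 1. On nonempty objects, solving the rows of a factor for that factor is at least as tight as McCormick's rule with the estimators defined by these lines. Hence, for $k>N-n$, $\gamma_k$ is at least the corresponding constrained McCormick bound.

**Definition 4** The *reversed box* after $k$ sweeps is

$$B_k(p)=\prod_{i=1}^n\big[-\xi^k_{-i}(p),\ \xi^k_i(p)\big]=[p^{\rm cc},p^{\rm cv}].$$

The closure of $\bigcup_kB_k(p)$, which may be unbounded, is denoted by $B_\infty(p)$.

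These boxes increase from $B_0(p)=\{p\}$. If $z\in B_k(p)\cap P$, then $\xi^0(z)\le\xi^k(p)$. Applying $T^j$ and then $\varphi$ gives

$$\varphi_j(z)\le\varphi_{k+j}(p),\qquad\forall z\in B_k(p)\cap P. \tag{4}$$

**Remark 2** Any procedure that is at least as tight as $T$ at each step has iterates above $\xi^k(p)$. Its reversed boxes contain ours, and with the same $\varphi$ its box-constrained bounds are at least $\beta_k$. When $C\neq\emptyset$, this includes Algorithm 1 of [16] applied to all of $v$, with a tolerance below the smallest nonzero coefficient magnitude.

### 2.1 Two Refinement Examples

The first example shows why $p$ must be refined. Let $P=[-w/2,w/2]$, $x_1(p)=p$ and $x_2(p)=-p/2$, and minimize $x_1$ subject to $x_1+x_2=0$. The optimal value is zero, as is the usual constrained relaxation bound. Apply Algorithm 1 of [16] to exact objects for $x_1$ and $x_2$ only. One call gives

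$$\mathcal X_1=\big(-w/4,\ w/4,\ \max(p,p/2),\ \min(p,p/2)\big),\qquad\mathcal X_2=-\mathcal X_1,$$

and further calls change nothing. The minimum of $x_1^{\rm cv}$ over $P$ remains $-w/4$.

For the second example, let $N=n$, take a single row $a^{\rm T}p\le b$, and let $\varphi$ be the natural relaxation of $s^{\rm T}p$. Write $t_+=\max(t,0)$. One sweep reaches a fixed point. For $a_i\ne0$, the $i$th edge of $B_1(p)$ joins $p_i$ to $p_i-(a^{\rm T}p-b)_+/a_i$, which is the value that restores the inequality when only $p_i$ is changed. It follows that

$$\varphi_1(p)=s^{\rm T}p+\Big(\sum_{i:\,a_i\ne0}(-s_i/a_i)_+\Big)(a^{\rm T}p-b)_+. \tag{5}$$

The arithmetic has produced a penalty function with a finite weight. Theorem 4 will show that this weight suffices whenever $C\ne\emptyset$.

## 3 The Enclosure Property and Exact Penalization

The main step is to trace emptiness back to its cause. If $j$ sweeps make one object empty but not another, then $j$ further sweeps contradict an input on which the first object was tighter.

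**Lemma 2** *Let $\zeta,\eta\in\mathbb R^{2N}$ and $j\ge0$. If $e(T^j\zeta)>0$ and $e(T^j\eta)=0$, then some signed index $l$ satisfies*

$$\zeta_l>\eta_l\quad\text{and}\quad\zeta_l+(T^{2j}\zeta)_{-l}>0.$$

*Proof* Write $\zeta^t=T^t\zeta$ and $\eta^t=T^t\eta$. Both sequences are nondecreasing. We show by descending induction that, for each $t=j,\dots,0$, some $l$ satisfies

$$\zeta^t_l>\max\{\eta^t_l,\ -\zeta^{2j-t}_{-l}\}. \tag{6}$$

For $t=j$, choose $i$ with $\zeta^j_i+\zeta^j_{-i}>0\ge\eta^j_i+\eta^j_{-i}$. Then one of $l=i$ and $l=-i$ works.

Suppose (6) holds for some $t\ge1$. If $\zeta^t_l=\zeta^{t-1}_l$, the same index works for $t-1$. Otherwise, $\zeta^t_l$ equals the supremum in (3). Hence there is a row with $-l\in J$ such that, with $J'=J\setminus\{-l\}$,

$$\frac1{c_{-l}}\Big(\sum_{r\in J'}c_r\zeta^{t-1}_r-b\Big)>\max\{\eta^t_l,\ -\zeta^{2j-t}_{-l}\}. \tag{7}$$

If $\zeta^{t-1}$ is replaced by $\eta^{t-1}$, the left-hand side is at most $\eta^t_l$. Therefore some $m\in J'$ has $\zeta^{t-1}_m>\eta^{t-1}_m$. Inequality (7) also gives

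$$c_{-l}\zeta^{2j-t}_{-l}+\sum_{r\in J'}c_r\zeta^{t-1}_r>b.$$

Now solve the same row for $m$. Since $\zeta^{2j-t}\ge\zeta^{t-1}$,

$$c_m\zeta^{2j-t+1}_{-m}\ \ge\ \sum_{r\in J\setminus\{m\}}c_r\zeta^{2j-t}_r-b\ >\ -c_m\zeta^{t-1}_m.$$

Thus (6) holds for $t-1$ with index $m$. The case $t=0$ is the assertion. □

Fix $p,q\in P$, and let $z^k$ be the coordinatewise projection of $q$ onto $B_k(p)$. Because the boxes increase from $\{p\}$, each $z^k_i$ moves monotonically from $p_i$ toward $q_i$. In particular, $z^k\in\langle p,q\rangle$, the sequence converges to the projection of $q$ onto $B_\infty(p)$, and

$$\|z^k-q\|=\|z^k-z^{k'}\|+\|z^{k'}-q\|,\qquad k\le k'. \tag{8}$$

The next lemma shows that this sequence can stall only where emptiness vanishes. Let $L_j$ be a Lipschitz constant of $e\circ T^j$.

**Lemma 3** *If $q\in F_j$, then $T^j\xi[\langle z^k,z^{k+2j}\rangle]$ is nonempty for every $k\geq 0$. Consequently,*

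$$e_j(z^k)\le L_j\|z^{k+2j}-z^k\|. \tag{9}$$

*Proof* Put $\zeta=\xi[\langle z^k,z^{k+2j}\rangle]$ and $\eta=\xi^0(q)$. Suppose $T^j\zeta$ is empty, and take $l$ from Lemma 2. The $x$-components of $\zeta$ and $\eta$ agree, so $|l|\le n$. Moreover,

$$z^{k+2j}_l\ge\zeta_l>q_l.$$

Since $z^{k+2j}$ is the projection of $q$, its $l$th signed coordinate must be the least value of that coordinate on $B_{k+2j}(p)$. That is, $z^{k+2j}_l=-\xi^{k+2j}_{-l}(p)$. We also have $\zeta\le\xi^0(z^k)\le\xi^k(p)$. Therefore

$$\zeta_l+(T^{2j}\zeta)_{-l}\le z^{k+2j}_l+\xi^{k+2j}_{-l}(p)=0,$$

contradicting Lemma 2. Finally, (9) follows from $\|\xi^0(z^k)-\zeta\|=\|z^{k+2j}-z^k\|$. □

**Definition 5** A point $q\in F$ is a *minimal repair* of $p$ in $F$ if $\langle p,q\rangle\cap F=\{q\}$.

Every nearest point of $F$ to $p$ in a positively weighted $r$-norm, $1\le r<\infty$, is a minimal repair.

**Theorem 1** *Let Assumption 1 hold, let $p\in P$, and let $j\in\{1,2,\dots,\infty\}$. The projection of any $q\in F_j$ onto $B_\infty(p)$ belongs to $F_j$. In particular, $B_\infty(p)$ contains every minimal repair of $p$ in $F_j$.*

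*Proof* Let $z=\lim_kz^k$ be this projection. For finite $j$, passing to the limit in (9) gives $e_j(z)=0$. For $j=\infty$, apply this to every finite index. Since $z\in\langle p,q\rangle$, minimality of $q$ forces $z=q$. □

**Theorem 2** *Let Assumption 1 hold. If $F_\infty\ne\emptyset$, and in particular if $C\ne\emptyset$, then $\lim_k\beta_k=\lim_k\gamma_k$.*

*Proof* Choose $q\in F_\infty$. The objects $\xi^k(q)$ are nonempty and hence bounded, so $\beta_\infty=\lim_k\beta_k$ is finite. The sets $\{p\in P:\varphi_k(p)\le\beta_\infty\}$ are nonempty, compact and decreasing. Let $p$ lie in all of them, and form the projections $z^k$ from $p$ and $q$. By (4),

$$\varphi_j(z^k)\le\varphi_{k+j}(p)\le\beta_\infty,\qquad\forall j,k.$$

By Theorem 1, $z^k$ converges to some $z\in F_\infty$. Thus $\gamma_j\le\varphi_j(z)\le\beta_\infty$ for every $j$. Since $\beta_j\le\gamma_j$, the limits agree. □

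**Remark 3** The limit does not depend on how the objective relaxation is extended to empty objects, because $\gamma_k$ does not. The hypothesis $F_\infty\ne\emptyset$ cannot be dropped. The rows $p_1\le0$ and $p_1\ge1$ give $\gamma_1=+\infty$ but have no effect on the objective $p_2$. By compactness, such cases are detected by $\min_Pe_j>0$ for some finite $j$.

**Theorem 3** *Let Assumption 1 hold and fix $j\ge1$ with $F_j\ne\emptyset$. Suppose that*

$$\operatorname{dist}(z,F_j)\le He_j(z),\qquad\forall z\in P, \tag{10}$$

*with $H$ chosen so that $HL_j>1$. Such an $H$ exists whenever $\mathcal R$ is finite. Put $\rho=1-1/(HL_j)$. If $q$ is a nearest point of $F_j$ to $p\in P$, then*

$$\operatorname{dist}(q,B_{2jm}(p))\le\rho^m\|p-q\|,\qquad m\ge0.$$

*Moreover, if $K$ is a Lipschitz constant of $\varphi_j$ on $P$, then*

$$\beta_{(2m+1)j}\ge\gamma_j-K\rho^m\operatorname{diam}P.$$

*Proof* If $\mathcal R$ is finite, then $e_j$ is a maximum of finitely many affine functions, and (10) is Hoffman's error bound [7].

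Let $d_m=\|z^{2jm}-q\|=\operatorname{dist}(q,B_{2jm}(p))$. By (8) and the triangle inequality, $q$ is also a nearest point of $F_j$ to $z^{2jm}$. Equations (8)–(10) therefore give

$$d_m\le He_j(z^{2jm})\le HL_j(d_m-d_{m+1}).$$

Hence $d_{m+1}\le\rho d_m$, which proves the first claim. By (4),

$$\varphi_{(2m+1)j}(p)\ge\varphi_j(z^{2jm})\ge\varphi_j(q)-Kd_m.$$

Since $\varphi_j(q)\ge\gamma_j$, minimizing over $p$ proves the second. □

### 3.1 A Slow Convergence Example

Let $N=n=2$ and $P=[-w/2,w/2]^2$, and minimize $p_2$ subject to

$$2p_1\ge p_2,\qquad2p_2\ge p_1.$$

The optimal value is zero. The convex components evolve by $\xi_1\leftarrow\max(\xi_1,\xi_2/2)$ and $\xi_2\leftarrow\max(\xi_2,\xi_1/2)$. They are smallest when $p=(-w/2,-w/2)$, so

$$\beta_k=-2^{-k-1}w,\qquad\gamma_k=0,\qquad k\ge1. \tag{11}$$

Thus geometric convergence cannot be improved to finite termination in general.

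## 4 Finite Exactness for Unit Coefficients

The preceding example uses coefficients of two magnitudes. With only one magnitude, and no dependent variables, finitely many sweeps suffice. Their number is independent of the right-hand sides, the box and the objective.

**Theorem 4** *Let $N=n$, let the rows be $Ap\le b$ with entries of $A$ in $\{0,\pm1\}$, and assume $C\ne\emptyset$. Let $\Delta$ be the largest absolute value of a minor of $A$, and set $\kappa=\Delta\operatorname{rank}A$. For every $p\in P$, the box $B_\kappa(p)$ contains all minimal repairs of $p$ in $C$. Consequently,*

$$\beta_\kappa=\min_{q\in C}\varphi(q).$$

*In particular, $\operatorname{rank}A$ sweeps suffice if $A$ is totally unimodular.*

*Proof* Fix $p\in P$ and $q\in C$, and write $\xi^t=\xi^t(p)$. We show that the box $Q=B_\kappa(p)\cap\langle p,q\rangle$ meets $C$. This implies the claim about minimal repairs, and (4) with $j=0$ gives $\beta_\kappa\ge\min_C\varphi$. The opposite inequality follows from Lemma 1.2.

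Suppose that $Q\cap C=\emptyset$. Write $Av\le b$ together with the bounds of $Q$ as $Dv\le g$. By Farkas' lemma, some extreme ray $\lambda$ of $\{\lambda\ge0:D^{\rm T}\lambda=0\}$ has $g^{\rm T}\lambda<0$. Its support indexes a minimally dependent set of rows. By Cramer's rule, its nonzero entries can be scaled to absolute values of minors of $D$, and so to integers no larger than $\Delta$ (see [12] for these facts).

Since $Aq\le b$, the support includes a bound of $Q$. Its rows from $A$ are therefore linearly independent. The part $y$ of $\lambda$ belonging to $A$ is thus a nonnegative integer vector with $\|y\|\le\kappa$. Put $\mu=A^{\rm T}y$, and let $u$ minimize $\mu^{\rm T}v$ on $Q$. Then

$$\mu^{\rm T}u>b^{\rm T}y. \tag{12}$$

Let $U=\{i:\mu_iu_i>\mu_iq_i\}$, and let $\mu_U$ agree with $\mu$ on $U$ and vanish elsewhere. Since $p\in Q$,

$$\mu_iu_i\le\min(\mu_ip_i,\mu_iq_i),\qquad i\notin U. \tag{13}$$

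For $i\in U$, put $l=\operatorname{sign}(\mu_i)\,i$. Then $u_l=\max\{-\xi^\kappa_{-l},\min(p_l,q_l)\}$ and $u_l>q_l$, so $u_l=-\xi^\kappa_{-l}$. Place $|\mu_i|$ tokens on the index $-l$ for each such $i$. The vector $\tau$ of token counts satisfies

$$\tau^{\rm T}\xi^\kappa=-\mu_U^{\rm T}u.$$

Regard $y$ as a multiset of rows, and repeat the following move as long as possible. Choose an unused row and an index $l$ in its set $J$ such that $-l$ holds a token. Remove that token, add one on each index in $J\setminus\{l\}$, and mark this copy of the row as used. If the move uses row $r$ and changes $\tau$ to $\tau'$, then (3) and $\xi^t\ge\xi^{t-1}$ give

$$\tau^{\rm T}\xi^t\ge(\tau')^{\rm T}\xi^{t-1}-b_r,\qquad\forall t\ge1.$$

The process stops after at most $\kappa$ moves. Write $y=y'+y''$ for the used and unused rows, and let $\nu_i=\tau_i-\tau_{-i}$ be the final net counts. Each move adds its row to the net counts, so $\nu=-\mu_U+A^{\rm T}y'$. Chaining the inequalities from $t=\kappa$ downward, and using $\xi^t\ge\xi^0=p$, yields

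$$-\mu_U^{\rm T}u\ge\nu^{\rm T}p-b^{\rm T}y'. \tag{14}$$

Set $\omega=A^{\rm T}y''$, so that $\nu+\omega=\mu-\mu_U$. If $\omega_i>0$, some unused row contains the index $i$. No move is possible, so $-i$ holds no token and $\nu_i\ge0$. Similarly, $\omega_i<0$ implies $\nu_i\le0$. Hence $\nu_i=\omega_i=0$ for $i\in U$, while for $i\notin U$ both are nonnegative multiples of $\mu_i$ with sum $\mu_i$. By (13), (14) and $Aq\le b$,

$$(\mu-\mu_U)^{\rm T}u\le\nu^{\rm T}p+\omega^{\rm T}q\le-\mu_U^{\rm T}u+b^{\rm T}y'+b^{\rm T}y''.$$

This contradicts (12). □

**Remark 4** The bound for totally unimodular matrices is sharp. Minimize $p_n$ over $[-1,1]^n$ subject to $0\le p_1\le\dots\le p_n$. Starting from $p=(-1,\dots,-1)$, the value zero advances one index per sweep. Hence $\beta_{n-1}=-1$ and $\beta_n=0$.

**Remark 5** The sweep is unchanged by positive scaling of rows and commutes with positive scaling of variables. Theorem 4 therefore applies to every matrix that can be scaled to have entries in $\{0,\pm1\}$. In particular, one sweep is exact for a single feasible linear inequality or equality, as claimed after (5).

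## 5 Convergence Order in Branch-and-Bound

The constants in Theorem 3 depend on the box and on the rows, both of which change during branch-and-bound. We now derive an estimate that is uniform over all nodes. Consider

$$\min_{p\in P_0}\ v_N(p)\quad\text{s.t.}\quad Gv(p)\le h, \tag{15}$$

where $P_0$ is a compact box, $v(p)=(p,x(p))$ is a Lipschitz vector of factors, and $G$ has no zero rows. Assume that the feasible set $S$ is nonempty. Let $f^*$ be the optimal value and put $\sigma(p)=\|(Gv(p)-h)_+\|_\infty$. Each box $P\subset P_0$ is assigned bounds $X(P)$ and rows $\mathcal R(P)$, and we take $\varphi(\xi)=\xi_N$.

**Assumption 2** There are constants $H,M\ge1$ such that the following hold for every box $P\subset P_0$, where $w$ is the length of its longest edge.

1. $\operatorname{dist}(p,S)\le H\sigma(p)$ for all $p\in P_0$.
2. $x(P)\subset X(P)\subset X(P_0)$, and the edges of $X(P)$ have length at most $Mw$.
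3. The rows $\mathcal R(P)$ satisfy Assumption 1, hold on $v(S\cap P)$, and include $Gv\le h$.
4. For each $i>n$, the rows include a pair $\underline\ell_i(v)\le v_i\le\overline\ell_i(v)$. Each $\ell\in\{\underline\ell_i,\overline\ell_i\}$ is an affine function of $v_1,\dots,v_{i-1}$ with $\|\nabla\ell\|\le M$, and
$$|\ell(v(z))-v_i(z)|\le M\big(w+\operatorname{dist}(z,P)\big)^2,\qquad\forall z\in P_0.$$

**Remark 6** For continuously differentiable constraints, Condition 1 holds if the Mangasarian–Fromovitz constraint qualification holds at every feasible point, with equalities treated as such and the bounds of $P_0$ included. This follows from Robinson's local error bound [11] and compactness.

Conditions 2–4 hold for interval arithmetic with exact elementary ranges, together with McCormick's inequalities and finitely many valid tangents or secants, provided each univariate function is $C^2$ on the root interval of its argument. Indeed, the error in Condition 4 is a bounded multiple of a product of two differences of the form $v_r(z)-t$, where $t$ lies between the bounds of $v_r$. Each such difference is $O(w+\operatorname{dist}(z,P))$.

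**Theorem 5** *Under Assumption 2, there are constants $K>0$ and $\theta\in(0,1)$ with the following property. Let $P\subset P_0$ be a box of width $w$, let $p\in P$, let $q$ be a nearest point of $S$ to $p$, and put $d=\|p-q\|$. Then*

$$\varphi_k(p)\ge v_N(q)-K\big[(w+d)^2+\theta^kd\big],\qquad\forall k>N-n. \tag{16}$$

*Proof* The point $q$ need not lie in $P$, so we first pass to a weaker system in which it is admissible. Put $\delta=M(w+d)^2$. Replace $P$ by $\langle p,q\rangle$ and $X(P)$ by $X(P_0)$, and use only the rows

$$Gv\le h,\qquad\underline\ell_i(v)-\delta\le v_i\le\overline\ell_i(v)+\delta\quad(i>n).$$

These changes can only decrease $\xi^k(p)$, so it suffices to prove (16) for the weaker system. All notation below refers to it. By Assumption 2.4, $v(q)$ satisfies its rows, and hence $q\in F_\infty$.

We next estimate the effect of forward propagation. Let $z,z'\in\langle p,q\rangle$, and define $\epsilon_n=\|z-z'\|$ and $\epsilon_i=M\epsilon_{i-1}+2\delta$. We claim that, for $n\le i\le N$,

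$$\big(T^{i-n}\xi[\langle z,z'\rangle]\big)_l\ge v_l(z)-\epsilon_i,\qquad|l|\le i.$$

This is clear for $i=n$. Suppose it holds for $i-1$. Solving the lower row of factor $i$ for $v_i$ gives a value of at least

$$\underline\ell_i(v(z))-M\epsilon_{i-1}-\delta\ge v_i(z)-\epsilon_i.$$

The upper row gives the corresponding bound for index $-i$, and earlier components do not decrease. This proves the claim. Thus there is a constant $K_1$, depending only on $M$ and $N$, such that

$$\big(T^{N-n}\xi[\langle z,z'\rangle]\big)_l\ge v_l(z)-K_1\big(\|z-z'\|+\delta\big),\qquad\forall l. \tag{17}$$

Let $j=N-n+1$, let $z^k$ be the projection of $q$ onto $B_k(p)$, and put $d_m=\|z^{2jm}-q\|$. As in Theorem 3, $d_m=\operatorname{dist}(z^{2jm},S)$. By Lemma 3, the object $T^j\xi[\langle z^{2jm},z^{2j(m+1)}\rangle]$ is nonempty. Applying Lemma 1.3 to the rows $Gv\le h$, and using (17) and (8), gives

$$\sigma(z^{2jm})\le\|G\|_\infty K_1(d_m-d_{m+1}+\delta).$$

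Set $K_2=\max(2,H\|G\|_\infty K_1)$ and $\rho=1-1/K_2$. Assumption 2.1 now yields $d_{m+1}\le\rho d_m+\delta$, and therefore

$$d_m\le\rho^md+K_2\delta.$$

Let $K_3$ be a Lipschitz constant of $v_N$ on $P_0$. By (4), and by (17) with $z=z'=z^{2jm}$,

$$\varphi_{(2m+1)j}(p)\ge v_N(z^{2jm})-K_1\delta\ge v_N(q)-K_3\rho^md-(K_1+K_2K_3)\delta.$$

Given $k\ge j$, take the largest $m$ with $(2m+1)j\le k$. With $\theta=\rho^{1/(2j)}$, we have $\rho^m\le\rho^{-3/2}\theta^k$. Since $\varphi_k$ is nondecreasing in $k$, (16) follows. □

**Corollary 1** *Under Assumption 2, there is a constant $K'$ such that every box $P\subset P_0$ of width $w$ satisfies at least one of the following.*

1. *Some row of $Gv\le h$ is violated throughout $P\times X(P)$, so an interval test discards $P$.*
2. *$\beta_k\ge f^*-K'(w^2+\theta^kw)$ for all $k>N-n$.*

*In particular, if $P$ contains a global minimizer, then $O(\log(1/w))$ sweeps give $0\le f^*-\beta_k\le2K'w^2$ as $w\to0$.*

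*Proof* If the first alternative fails, each row of $Gv\le h$ holds at some point of $P\times X(P)$. Assumption 2.2 then gives $\sigma(p)\le\|G\|_\infty Mw$ on $P$. Hence $d\le H\|G\|_\infty Mw$ in (16), which gives the second alternative. A box containing a global minimizer is not discarded and has $\beta_k\le f^*$. It remains to choose $k>N-n$ with $\theta^k\le w$. □

The logarithm cannot be removed for this iteration. The example in §3.1 satisfies Assumption 2 with $P_0=[-1,1]^2$. By (11), an $O(w^2)$ error there requires $k\ge\log_2(1/w)-O(1)$.

## 6 Conclusion

Under repeated refinement by linear inequalities, the crossed relaxations of the decision variables describe how an inadmissible point can be repaired. Provided an admissible point exists, their limiting reversed box contains every minimal repair, and the refined objective relaxation loses nothing in the limit when the nonemptiness constraints are dropped. Finitely many sweeps suffice for feasible unit-coefficient systems in the decision variables. Under Assumption 2, logarithmically many give second-order accuracy at global minimizers.

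These results concern the strength of the bounds. They do not show that the box-constrained problem is faster to solve, and values at inadmissible points can grow geometrically with the number of sweeps. With dependent variables, the common limit in Theorem 2 may also lie below the bound obtained by optimizing over $C$ in the full space. The best number of sweeps to use in a solver remains a question for numerical study.
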